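# A SHORT PROOF OF THE REGRET BOUND FOR CONGESTION-AWARE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Robust Learning for Congestion-Aware Routing* gives an algorithm that serves adversarial routing requests while learning unknown Lipschitz congestion functions from noisy feedback. Its main theorem bounds the regret by $\tilde O(|E|t^{2/3})$ and also bounds the space and time used. The proof has fourteen lemmas and passes through a linear program.

We prove the theorem, for the same algorithm and parameters, with three short lemmas. A single count of the algorithm's buckets gives both the space bound and the regret bound. The dependence on the largest flow improves slightly as well.

## 1 INTRODUCTION

A navigation service learns how slow a road is only by sending a car along it, and the answer depends on the traffic at that moment. It must therefore learn a whole function for each road while it continues to route cars. *Robust Learning for Congestion-Aware Routing* (henceforth RLCR) does this by grouping observations at similar flows into buckets, which are halved as they fill up.

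The analysis in RLCR assigns each bucket a regret that depends on its depth, and then maximizes the total over the possible shapes of the bucket trees. In this paper, we show that this optimization is unnecessary: it is enough to know how many buckets there are.

### 1.1 MODEL

The model is that of RLCR. Every edge $e$ of a directed graph $(V,E)$ carries an unknown nondecreasing $L$-Lipschitz function $f_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f_e(0)=0$. On step $r=1,2,\dots$, an adversary announces a source, a destination and flows $x_e^r\ge0$. The algorithm picks $p_r$ from the set $P_r$ of paths joining the source to the destination. For each $e\in p_r$ it sees $c_e^r=f_e(x_e^r)+\eta_e^r$, where $|\eta_e^r|\le\beta/2$. Both $L$ and $\beta$ are known. The regret is

$$R_t=\sum_{r=1}^t\mathbb E[c_r-c_r^*],\qquad c_r=\sum_{e\in p_r}f_e(x_e^r),\qquad c_r^*=\min_{p\in P_r}\sum_{e\in p}f_e(x_e^r).$$

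We make two conventions explicit.

1. The noise is fresh: $\eta_e^r$ has mean zero given the earlier steps and the current request, flows and path. This includes noise drawn independently at each step with arbitrary correlation between edges. The adversary may adapt to the past.
2. The largest flow $x_{max}^t=\max_{e,\,r\le t}x_e^r$ enters the bounds through $X=\max(2,x_{max}^t)$.

Appendix B, which is not part of the proof, shows that the theorem of RLCR is false if either convention is dropped. We write $\log$ for $\log_2$ and $a_+$ for $\max(a,0)$.

### 1.2 OUR CONTRIBUTION

We give a short proof of the following theorem.

**Theorem 1.1.** *For every $t\ge2$, Algorithm 1 satisfies*

$$R_t=O\Big(t^{2/3}\,|E|\,(\log X)^{1/3}\big(\beta\sqrt{\log t}+XL\big)\Big).$$

*On step $t$ it uses space $O(|E|\,t^{1/3}(\log X)^{2/3})$ and time $O(|E|\log t+SP(|E|,|V|))$.*

The term $SP(|E|,|V|)$ is the cost of one shortest path computation with nonnegative weights. If an adaptive adversary makes $X$ random, the right side of the regret bound is taken in expectation.

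This implies Theorem 1.1 of RLCR, which has $\log X$ in place of both fractional powers and an additional $|E|\log\log X$ in the running time. The only probabilistic result we cite is Hoeffding's lemma.

### 1.3 RELATED WORK

**Comparison with the original proof.** The only earlier proof of the theorem that we know is the one in RLCR. Our Lemma A.2 condenses its bias estimates (Lemmas A.1, A.4 and A.5 there). The main difference lies in what follows those estimates. We need no regret bounds for individual buckets or trees, no linear program or exchange argument, and no second computation for the space bound. RLCR also applies Hoeffding's inequality as if the contents of a bucket were fixed in advance. Our Lemma A.1 accounts for their dependence on earlier noise.

**Comparison with multi-armed bandits.** The ingredients we use are known, and our contribution is the short route through them. Optimistic estimates are standard (Auer et al., 2002), including for paths and other sets of arms (Kveton et al., 2015). So is the pigeonhole bound of order $\sqrt{Kt}$ on the sum of confidence radii over $K$ arms. Slivkins (2019, Section 8.2) applies the resulting regret bound to a fixed grid of contexts, with a separate discretization error.

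Refining a cell when its confidence radius reaches its width is the zooming principle of Kleinberg et al. (2008). The closest analysis to ours is that of contextual zooming (Slivkins, 2014). We borrow its martingale treatment of adaptively chosen samples (Claim 4.3) and its observation that coarse cells are limited by room and fine cells by time (Section 4.2). There the count serves only to bound the running time, and the regret is a separate sum over scales. Sinclair et al. (2020) bound such sums using the Kraft–McMillan inequality and linear programming duality, and Nika et al. (2020) use adaptive partitions with semi-bandit feedback. These papers analyze other algorithms, on a bounded space known in advance.

**Comparison with other routing work.** Gollapudi et al. (2023) learn linear congestion functions under random demand. Awasthi et al. (2022) study congestion caused by the learner's own recent choices. Neither setting contains the present one.

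## 2 DESCRIPTION OF THE ALGORITHM

This section explains the idea of the proof and recalls the algorithm of RLCR, with the parameters fixed in that paper's analysis ($\alpha=2\beta^2$ and $h(m)=4^m$ in its notation).

### 2.1 INTUITION BEHIND THE ANALYSIS

A bucket of depth $m$ has width $O(X2^{-m})$ and holds $n\le4^m$ observations. Its width is therefore $O(X/\sqrt n)$, so the discretization error decays at the same rate $1/\sqrt n$ as the noise. The depth no longer appears in the error.

Each bucket now behaves like an ordinary bandit arm, and an edge that creates $K$ buckets contributes regret of order $\sqrt{Kt}$. The space bound says that $K$ is at most of order $t^{1/3}$, which gives $t^{2/3}$.

### 2.2 THE COST ESTIMATION SCHEME

A bucket $b$ has an interval $[w,z]$, a depth, and $|b|$ observations $(y,c_y)$, each a flow with its observed cost. A bucket of depth 0 is a *root*. For nonempty $b$, define

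$$\texttt{estimate}(b)=\frac1{|b|}\sum_{(y,c_y)\in b}\big(c_y-L(y-w)_+\big).$$

Only the interval, the depth, the count and this running average are stored.

A bucket is *live* until it is split. The live buckets of an edge partition an interval $[0,y_{max}]$, with shared endpoints assigned by any fixed rule.

### 2.3 DEFINING THE ALGORITHM

**Algorithm 1** (RLCR). Give every edge one empty root with interval $[0,1]$. On step $r$:

1. For each edge $e$, let $b_e^r$ be its live bucket containing $x_e^r$. If this bucket is missing or empty, set $u_e^r=0$. Otherwise set
$$u_e^r=\Big(\texttt{estimate}(b_e^r)-\beta\sqrt{2\ln r/|b_e^r|}\Big)_+.$$
2. Choose $p_r\in P_r$ minimizing $\sum_{e\in p_r}u_e^r$.
3. For each $e\in p_r$:
   - If $b_e^r$ is missing, create an empty root with interval $[y_{max},2x_e^r]$.
   - Otherwise insert $(x_e^r,c_e^r)$ into $b_e^r$. If this bucket has depth $m$ and now holds more than $4^m$ observations, split it into its two halves. Each half has depth $m+1$ and holds only the observation $(x_e^r,c_e^r)$.

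## 3 CONCLUSION

The regret bound of RLCR follows from the count of buckets that gives its space bound. The argument also bears on that paper's question about the dependence on $|E|$. In Lemma A.3 and inequality (3) below, $t$ serves only as a bound on the number $t_e$ of times that edge $e$ is used. If all paths have at most $D$ edges, concavity gives $\sum_e t_e^{2/3}\le|E|^{1/3}(Dt)^{2/3}$. The factor $|E|$ in the first term of (4) then improves to $|E|^{1/3}D^{2/3}$.

## REFERENCES

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

P. Awasthi, K. Bhatia, S. Gollapudi, and K. Kollias. Congested bandits: Optimal routing via short-term resets. *ICML*, 2022. arXiv:2301.09251.

S. Gollapudi, K. Kollias, C. Maheshwari, and M. Wu. Online learning for traffic navigation in congested networks. *ALT*, PMLR 201:642–662, 2023.

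W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

A. Nika, S. Elahi, and C. Tekin. Contextual combinatorial volatile multi-armed bandit with adaptive discretization. *AISTATS*, PMLR 108:1486–1496, 2020.

[RLCR] *Robust Learning for Congestion-Aware Routing*. Manuscript.

S. R. Sinclair, T. Wang, G. Jain, S. Banerjee, and C. L. Yu. Adaptive discretization for model-based reinforcement learning. *NeurIPS*, 2020. arXiv:2007.00717.

A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014. Numbering as in arXiv:0907.3986.

A. Slivkins. *Introduction to Multi-Armed Bandits*. 2019. arXiv:1904.07272.

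## A PROOF OF THEOREM 1.1

Fix $t\ge2$ and consider steps $r\le t$. If $e\in p_r$, we say that step $r$ *uses* the edge $e$, and also the bucket $b_e^r$ if it exists.

Call the pair $(e,r)$ *blind* if $b_e^r$ is missing or empty, and in that case set $n_e^r=1$. Otherwise let $n_e^r$ be the number of observations in $b_e^r$ at the start of step $r$, and let $\bar\eta_e^r$ be their average noise. Call a non-blind pair *bad* if $|\bar\eta_e^r|>\beta\sqrt{2\ln r/n_e^r}$.

We begin by showing that bad pairs are rare.

**Lemma A.1.** *The expected number of bad pairs is at most $3|E|$.*

*Proof.* No pair is bad if $\beta=0$ or $r=1$, so let $\beta>0$ and fix $e$ and $r\ge2$. Number the buckets of $e$ in order of creation, left half first. Fix $j$ and $n$. Let $I_s$ indicate that step $s$ supplies one of the first $n$ observations of bucket $j$, counting the observation it may receive at birth. Put $Y=\sum_{s<r}I_s\eta_e^s$.

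Where an observation goes does not depend on its cost, so $I_s$ is determined before $\eta_e^s$ is drawn. Hoeffding's lemma (Hoeffding, 1963) states that a mean-zero variable $\eta$ in an interval of length $\beta$ has $\mathbb E\exp(\lambda\eta)\le\exp(\lambda^2\beta^2/8)$ for all real $\lambda$. Applying it conditionally at each step gives

$$\mathbb E\exp\Big(\lambda Y-\tfrac{\lambda^2\beta^2}{8}\textstyle\sum_{s<r}I_s\Big)\le1.$$

Let $a=\beta\sqrt{2n\ln r}$. Since $\sum_sI_s\le n$, Markov's inequality with $\lambda=\pm4a/(n\beta^2)$ yields

$$\Pr[|Y|>a]\le2\exp\big(-2a^2/(n\beta^2)\big)=2r^{-4}.$$

Each step creates at most two buckets of $e$. So if $(e,r)$ is bad, then $|Y|>a$ for some $j\le2r$ and $n\le r$. This has probability at most $4/r^2$, and $\sum_{r\ge2}4/r^2<3$. $\square$

The remaining two lemmas hold on every run. The first bounds the estimation error without reference to depth. Put $C=4(\beta\sqrt{\ln t}+XL)$. Let $\delta_e^r=\beta/2$ if $(e,r)$ is bad, and $\delta_e^r=0$ otherwise.

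**Lemma A.2.** *For every edge $e$ and step $r\le t$,*

$$-\delta_e^r\ \le\ f_e(x_e^r)-u_e^r\ \le\ \frac{C}{\sqrt{n_e^r}}+\delta_e^r.$$

*Proof.* Drop the indices $e$ and $r$. A blind pair has $u=0$, $n=1$ and $0\le f(x)\le XL$, so the claim holds.

Otherwise let $b$ have interval $[w,z]$ and depth $m$. Since $b$ is live, $n\le4^m$. The points $w$, $x$ and all flows $y$ in $b$ lie in the interval of the parent of $b$, or of $b$ itself if it is a root. Roots have length at most $2X$, so this interval has length at most $4X2^{-m}\le4X/\sqrt n$.

As $f$ is nondecreasing and $L$-Lipschitz, and $w\le x$, we have $f(y)-f(x)\le L(y-w)_+$ and $f(x)-f(y)\le L(x-y)_+$. Moreover, $(x-y)_++(y-w)_+$ is the diameter of $\{w,x,y\}$. Hence

$$0\le f(x)-f(y)+L(y-w)_+\le4XL/\sqrt n.$$

Averaging over the observations in $b$ gives

$$0\le f(x)-\texttt{estimate}(b)+\bar\eta\le4XL/\sqrt n.\tag{1}$$

Let $\rho=\beta\sqrt{2\ln r/n}$. Since $|\bar\eta|\le\beta/2$ always, we have $|\bar\eta|\le\rho+\delta$ whether or not the pair is bad. So (1) implies

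$$-\delta\le f(x)-(\texttt{estimate}(b)-\rho)\le4XL/\sqrt n+2\rho+\delta\le C/\sqrt n+\delta.$$

Because $f(x)\ge0$, both bounds survive when $\texttt{estimate}(b)-\rho$ is replaced by its positive part $u$. $\square$

It remains to count the buckets.

**Lemma A.3.** *By the end of step $t$, each edge has created at most $K=17\,t^{1/3}(\log X)^{2/3}$ buckets.*

*Proof.* Suppose the edge has $q$ roots. Their right endpoints start at 1, at least double each time, and never exceed $2X$. Thus $q\le2+\log X\le3\log X$. Also $q\le t+1\le2t$, so $q\le2(q^2t)^{1/3}$.

Let $\theta=(t/q)^{1/3}$. There are at most $q2^m$ buckets of depth $m$, so at most $2q\theta$ buckets have $2^m\le\theta$. A bucket with $2^m>\theta$ must be used at least $4^m>\theta^2$ times in order to split, so at most $t/\theta^2$ such buckets split. Every bucket is a root or one of the two halves of a split bucket. The total is therefore at most

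$$q+2\big(2q\theta+t/\theta^2\big)=q+6(q^2t)^{1/3}\le8(q^2t)^{1/3}\le K.\qquad\square$$

We can now deduce the theorem.

**Theorem 1.1.** *For every $t\ge2$, Algorithm 1 satisfies*

$$R_t=O\Big(t^{2/3}\,|E|\,(\log X)^{1/3}\big(\beta\sqrt{\log t}+XL\big)\Big).$$

*On step $t$ it uses space $O(|E|\,t^{1/3}(\log X)^{2/3})$ and time $O(|E|\log t+SP(|E|,|V|))$.*

*Proof.* Let $p_r^*$ be an optimal path on step $r$. Since $p_r$ minimizes the estimated cost, Lemma A.2 gives

$$c_r-c_r^*\le\sum_{e\in p_r}\big(f_e(x_e^r)-u_e^r\big)+\sum_{e\in p_r^*}\big(u_e^r-f_e(x_e^r)\big)\le\sum_{e\in p_r}\frac C{\sqrt{n_e^r}}+2\sum_{e\in E}\delta_e^r.\tag{2}$$

Fix $e$, and list the positive integers $n_e^r$ over the steps $r\le t$ that use $e$. Non-blind uses produce any given value at most once per bucket, since using a bucket raises its count. There are at most $2K$ blind uses, since each one creates a root or gives a root its first observation. So no value occurs more than $3K$ times, and the $j$-th smallest entry of the list is at least $j/(3K)$. Therefore

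$$\sum_{r\le t:\ e\in p_r}\frac1{\sqrt{n_e^r}}\le\sum_{j=1}^t\sqrt{\frac{3K}j}\le2\sqrt{3Kt}.\tag{3}$$

By (2) and (3), the regret of any run is at most $2|E|C\sqrt{3Kt}$ plus $\beta$ times the number of bad pairs. Lemma A.1 now gives

$$R_t\le60\,|E|\,t^{2/3}\,\mathbb E\Big[(\log X)^{1/3}\big(\beta\sqrt{\ln t}+XL\big)\Big]+3\beta|E|,\tag{4}$$

which is the regret bound.

A bucket stores a constant number of values, so the space is $O(|E|K)$. Each edge has at most $t+1$ live buckets, which we keep in a balanced search tree ordered by interval. A step needs a constant number of tree operations per edge and one shortest path computation with the nonnegative weights $u_e^t$. This takes time $O(|E|\log t+SP(|E|,|V|))$. $\square$

## B THE TWO CONVENTIONS

The examples here explain the conventions of Section 1.1. They are not used in Appendix A.

**Fresh noise.** RLCR asks that each edge's noise samples be independent, and permits correlation between edges. Read literally, this would let one edge reveal the *future* noise of another. The theorem then fails, even for requests fixed in advance.

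Take $m$ large, $k=2\cdot4^m$, $\beta=2$, $L=2+2\sqrt{8\ln(5k)}$, and all flows equal to 1. The edges are $a_i:s_i\to v$ and $a_i':s_i\to v'$ for $0\le i\le k$, together with $g:v\to d$ and $g':v'\to d$. The congestion function is $0$ on $a_0$, $g$ and $g'$, is $x/4$ on $a_0'$, and is $Lx$ elsewhere.

For $i=1,\dots,k$, request $s_i\to v$ twice, $s_i\to v'$ twice, and then $s_i\to d$. Let $\sigma_1,\dots,\sigma_k$ be independent fair signs. Give $a_i$ noise $\sigma_i$ on the second of these five steps, and give $g$ noise $-\sigma_i$ on the fifth. All other noise is zero, so each edge has independent mean-zero samples.

On the fifth step, $u_{a_i}-u_{a_i'}=\sigma_i$, $u_{g'}=0$ and $0\le u_g<1$. Thus $g$ is used exactly when its noise is $+1$. It is used about $4^m$ times, and its depth-$m$ bucket containing flow 1 is born on use number $(4^m+2)/3$. With probability $1-o(1)$, that bucket is live after step $5k$, holds at least $k/4$ observations, and has estimate $1-L2^{-m}=1-o(1)$.

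Now request $s_0\to d$ until step $t=\lfloor\exp(k/512)\rfloor$. The term subtracted from that estimate stays at most $1/4$, so $u_g>1/4\ge u_{a_0'}$. Every such request is routed through $a_0'$ and incurs regret $1/4$. Hence $R_t=\Omega(t)$, although $|E|$ and $L$ are $O(\log t)$.

**Small flows.** The factor $\log x_{max}^t$ in RLCR is not positive when $x_{max}^t\le1$, so it needs a floor. So does the factor $x_{max}^tL$. Take $\beta=0$, $L=1$, and two parallel edges with congestion functions $x$ and $0$, with ties broken toward the first. Let every flow be $2^{-t}$. For $t$ steps the bucket consulted on each edge has left endpoint 0, so both values $u_e^r$ are 0. The regret is $t\,x_{max}^t$, which is not $O(t^{2/3}x_{max}^t)$.
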